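# The Cost of Decoupling: Optimal Node Signatures for Structural Link Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable link predictors precompute a short signature for each node and recover the structural features of a link from two signatures. Bloom signatures do this for neighborhood overlaps. We ask which other features can be recovered in this way, and at what size, when the encoder sees the whole graph and the decoder is arbitrary. We study all motif features, a class that contains every rooted homomorphism, subgraph and induced subgraph count.

When the two target nodes have degree at most $m$, we determine the optimal size for every motif feature. It is either $\tilde\Theta(m^\kappa)$, for an integer $\kappa$ given by vertex cuts, or $\tilde\Theta(N)$, where $N$ is the number of nodes. When all degrees are at most $d$, we determine it for all features built from the patterns that characterize 3-WL. We also prove a gap theorem: a motif feature has $\tilde O(d)$-bit signatures exactly when it is a polynomial in weighted overlap heuristics and node-wise counts, and otherwise it needs $\Omega(d^{3/2})$ bits.

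Beyond 3-WL the exponent need not be an integer. Every function of the subgraph on the common neighbors has $\tilde O(d^{11/6})$-bit signatures, by a non-Shannon information inequality.

## 1 Introduction

Link prediction depends on how two nodes are placed relative to each other, and ordinary message passing neural networks (MPNNs) do not capture this. Two families of models supply the missing information.

**Coupled** models, such as SEAL [1, 2] and NBFNet [3], label the target nodes and run a network for each query. **Decoupled** models precompute node-wise objects and combine two of them at query time. BUDDY [4] uses MinHash and HyperLogLog sketches for this purpose. Zhang, Yin et al. [5] use Bloom signatures, and show that these can estimate any heuristic that sums node weights over the overlap of two neighborhoods.

Zhang, Yin et al. identify the trade-off between the richness of a feature and its cost as the central difficulty. Their construction gives one point on this trade-off. It leaves open whether the reliance on overlaps is a limitation of current sketches or of decoupling itself. A better signature might count the cycles through a link, or the edges among its common neighbors, at no greater size.

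Lower bounds for set sketches do not settle this. A signature is computed offline with access to the whole graph. It can hold precomputed answers and partial counts, and it can be coordinated with every other signature. As we show, this freedom can save a polynomial factor over the obvious schemes.

We therefore allow arbitrary encoders and decoders, and classify features by the number of bits they need. Our contributions are as follows.

- **A complete classification for targets of bounded degree.** For every motif feature we determine the optimal size up to a factor $O(\log N)$, in terms of the degrees of the two targets (Theorem 3.3). This is the parameter used in the guarantees of [5].
- **Exact exponents for multi-hop features.** On graphs of bounded maximum degree we determine the optimal size for all series-parallel patterns (Theorem 3.4). We deduce tight sizes for high-order overlaps, SEAL and NBFNet-type models (Section 4).
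- **Overlap heuristics are complete.** They generate every motif feature that can be decoupled at the size of an adjacency list. All other motif features cost polynomially more (Theorem 3.5).
- **A non-integer exponent.** For the number of edges among common neighbors, the exponent lies between $3/2$ and $11/6$ (Theorem 3.6). We do not determine it. Any value below $5/3$ would give a polynomial improvement for the long-studied Sum-Index problem.

## 2 Preliminaries and Related Work

**Notations.** Graphs are finite, simple and undirected. The input graph $G$ has at most $N$ nodes, and a query is a pair of distinct nodes $u,v$, the *targets*. We write $\mathcal N(u)$ for the neighborhood of $u$, $\mathcal N[u]=\mathcal N(u)\cup\{u\}$, and $\mathcal N^k(u)$ for the nodes within distance $k$ of $u$. Logarithms are binary. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$.

**Motif Features.** A *pattern* is a graph $F$ with two distinct roots $a,b$. Let $\hom(F;G,u,v)$ be the number of edge-preserving maps $V(F)\to V(G)$ that send $a$ to $u$ and $b$ to $v$. A *motif feature* is a finite nonempty sum

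$$f(G,u,v)=\sum_F c_F\,\hom(F;G,u,v)$$

over pairwise non-isomorphic patterns, with nonzero rational coefficients. The expansion is unique, and we call its patterns the *patterns of $f$*. Rooted subgraph counts and induced subgraph counts are motif features, and motif features are closed under products [6, 7]. The pair colors of 3-WL, also called 2-FWL, are characterized by the patterns for which $F+ab$ has treewidth at most two [8].

**Definition 2.1.** A *signature scheme* for a feature $f$ consists of an encoder and a decoder that share a random string. The encoder reads $G$ and assigns a bit string to each node. The decoder reads the strings of $u$ and $v$, and must output $f(G,u,v)$ with probability at least $2/3$. The *size* of the scheme is the maximum length of a string. We consider two optimal sizes:

- $s^{\rm tar}_f(m,N)$, where $G$ is arbitrary but only nodes of degree at most $m$ are encoded and queried;
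- $s^{\max}_f(d,N)$, where $G$ has maximum degree at most $d$.

The feature is fixed throughout, and constants may depend on it. A lower bound $\Omega(m^c)$ or $\Omega(d^c)$ is asserted when the degree bound exceeds a constant and $N$ exceeds a fixed power of it. All of our upper bounds are deterministic.

**Signatures for Link Prediction.** The sketches in [4, 5, 9, 10] recover neighborhood intersections and related bilinear scores. Neo-GNN [11] and NCN [12] learn weights on overlaps. Lachi et al. [13] compare the distinguishing power of such models. Pagh, Stöckel and Woodruff [14] prove size lower bounds for estimating the intersection of two sets. We know of no earlier classification of structural features by signature size.

**Labeling Schemes and Counting.** Definition 2.1 is a randomized informative labeling scheme [15]. Distances are well studied in this model [16, 17], and our lower bounds end with the usual encoding argument from that literature.

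We borrow three further ideas. The first is the isolation of one pattern from a linear combination, due to Curticapean, Dell and Marx [7]. The second is the construction of instances whose nodes are tuples of coordinates, used for join size bounds in [18]. The third is the use of entropy to bound a choice between stored relations, due to Abo Khamis, Ngo and Suciu [19], who also showed that non-Shannon inequalities matter for joins with degree constraints.

## 3 Optimal Signatures for Pairwise Structural Features

### 3.1 Breaking Down a Feature

Two lemmas drive the classification. The first turns a decomposition of a pattern into signatures. For $X\subseteq E(F)$, the *boundary* $\partial X$ consists of the endpoints of edges of $X$ that are roots or are incident with an edge outside $X$.

**Lemma 3.1 (Tables).** Suppose that $E(F)$ can be partitioned so that, for each part $X$, some tree in $F$ with at most $k$ edges contains $\partial X$ and a root. Then $\hom(F;\cdot)$ has $s^{\max}=O(d^k\log N)$. If each tree is a star centered at a root, then also $s^{\rm tar}=O(m^k\log N)$.

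The second lemma turns a way of carrying the identities of both targets to one edge into a lower bound. A *routing of order $k$* to an edge $e$ of $F$ consists of two lists $\mathcal A,\mathcal B$ of $k$ vertex sets each, such that:

- every set induces a connected subgraph and contains an endpoint of $e$;
- the sets in $\mathcal A$ contain $a$ but not $b$;
- the sets in $\mathcal B$ contain $b$ but not $a$.

For adjacent vertices $w,w'$, the *load* of the step $w\to w'$ is the number of listed sets that contain $w'$ but not $w$.

**Lemma 3.2 (Routings).** Suppose that a pattern of $f$ has a routing of order $k\ge1$ in which each vertex lies in at most $\nu$ sets. There is a constant $C$ such that the following hold for all integers $q\geq1$.

1. If every step has load at most $\omega$, then $s^{\max}_f(Cq^\omega,Cq^\nu)=\Omega(q^k)$.
2. If every step leaving a root has load at most $\omega$, then $s^{\rm tar}_f(Cq^\omega,Cq^\nu)=\Omega(q^k)$.

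A single hard pattern is enough, because cancellation between the patterns of $f$ never helps. All proofs are in Appendix A.

### 3.2 Targets of Bounded Degree

Let $e$ be an edge of $F$. Define $\kappa_a(e)$ as the least size of a set $S\subseteq\mathcal N_F(a)$ that meets every path in $F-a$ from $b$ to an endpoint of $e$. Paths of length zero count, and $\kappa_a(e)=\infty$ if no such set exists. Define $\kappa_b(e)$ symmetrically, and put

$$\kappa(F)=\max_{e\in E(F)}\ \min\{\kappa_a(e),\kappa_b(e)\}.$$

An edgeless pattern has $\kappa=0$.

**Theorem 3.3.** Let $f$ be any motif feature, and let $\kappa$ be the maximum of $\kappa(F)$ over its patterns.

1. If $\kappa=0$, then $s^{\rm tar}_f=O(\log N)$.
2. If $1\le\kappa<\infty$, then $\Omega(m^\kappa)\le s^{\rm tar}_f(m,N)\le O(m^\kappa\log N)$.
3. If $\kappa=\infty$, then $\Omega(N)\le s^{\rm tar}_f(m,N)\le O(N\log N)$ for all $m$ and $N$ above a constant.

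Moreover, $\kappa(F)=\infty$ exactly when $a,b$ are non-adjacent and are joined by a path that avoids all of their common neighbors.

Thus, for non-adjacent roots, signatures of sublinear size exist only when every connection between the roots passes through a common neighbor. Otherwise, storing the answers for all $N$ possible partners is optimal up to a logarithm, even for targets of constant degree.

Every positive integer occurs as an exponent. Common neighbors have $\kappa=1$, and the number of edges among common neighbors has $\kappa=2$. The feature $\sum_z|\mathcal N(z)\cap\mathcal N(u)\cap\mathcal N(v)|^r$ has $\kappa=r$.

### 3.3 Multi-hop Features on Graphs of Bounded Degree

When all degrees are bounded, multi-hop features can be decoupled, and a different invariant gives their cost.

A *two-terminal series-parallel graph* is built from single edges by series and parallel composition. Call $F$ a *series-parallel pattern* if it has an induced subgraph $F^\circ$, its *skeleton*, such that:

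- $F^\circ$ is two-terminal series-parallel with terminals $a,b$;
- each component of $F-V(F^\circ)$ is attached to no vertex, one vertex, or two adjacent vertices of $F^\circ$.

The attached components are arbitrary. By Duffin's theorem [20], this class contains every pattern with connected roots for which $F+ab$ has treewidth at most two.

Deleting an edge $e$ from a simple $a$–$b$ path $R$ in $F^\circ$ leaves a prefix $R_a$ and a suffix $R_b$. With distances taken in $F^\circ$, put

$$\gamma(F)=\max_{R,\ e\in R}\ \min\{\operatorname{dist}(R_a,b),\ \operatorname{dist}(R_b,a)\}.$$

We also count patterns with disconnected roots as series-parallel, with $\gamma=0$.

**Theorem 3.4.** Suppose that all patterns of $f$ are series-parallel, and let $\gamma$ be the maximum of $\gamma(F)$ over them. Then $s^{\max}_f(d,N)=O(d^\gamma\log N)$. If $\gamma\ge1$, then also $s^{\max}_f(d,N)=\Omega(d^\gamma)$.

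For example, the path with $k$ edges has $\gamma=\lceil k/2\rceil$.

### 3.4 Overlap Heuristics Are Complete

A *weighted overlap* is a feature of the form

$$\sum_{w\in\mathcal N[u]\cap\mathcal N[v]} g(u,w)\,g'(v,w),\tag{1}$$

where the weights have $O(\log N)$ bits and may depend on the whole graph. This is the first-order intersection formula of [5], with weights that may also depend on the edges to the targets. Any fixed polynomial in weighted overlaps and node-wise counts has signatures of $O(d\log N)$ bits.

Call a component $K$ of $F-\{a,b\}$ *linking* if it has a neighbor of each root. Call $F$ an *overlap pattern* if $ab$ is an edge, or if every linking component $K$ has a vertex that is adjacent to both roots and lies on every $a$–$b$ path through $K$.

**Theorem 3.5.** Let $f$ be any motif feature. If all its patterns are overlap patterns, then $f$ is a polynomial in weighted overlaps and node-wise counts, and $s_f^{\max}=O(d\log N)$. Otherwise $s_f^{\max}=\Omega(d^{3/2})$.

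Signatures of size $o(d^{3/2})$ therefore give no exact motif feature beyond those generated by (1).

### 3.5 Beyond Series-Parallel Patterns

The smallest pattern outside Theorem 3.4 consists of two adjacent common neighbors of non-adjacent roots. Half its homomorphism count is $\mathrm{LCL}(u,v)$, the number of edges inside $\mathcal N(u)\cap\mathcal N(v)$. This is the local-community count of Cannistraci et al. [21].

There are two obvious schemes. A node can store all edges among its neighbors, or it can store the answers for all nodes within two hops. Each takes about $d^2$ entries. The exponent 2 is optimal when only the targets have bounded degree, by Theorem 3.3. When all degrees are bounded, a suitable mixture of the two schemes is polynomially better.

**Theorem 3.6.** Let $f(G,u,v)$ be any function of the subgraph induced by $\mathcal N(u)\cap\mathcal N(v)$, with values of $O(\log N)$ bits. Then for $d\ge2$,

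$$s_f^{\max}(d,N)=O(d^{11/6}\log d\,\log^2N).$$

For $f=\mathrm{LCL}$, one also has $s_f^{\max}=\Omega(d^{3/2})$.

The upper bound covers clique counts, component counts, and any network run on this subgraph.

The remaining gap is tied to the *Sum-Index* problem [22]. Alice holds $(Z,i)$ and Bob holds $(Z,j)$, where $Z\in\{0,1\}^{\mathbb Z_n}$ and $i,j\in\mathbb Z_n$. Each sends one message to a referee, who knows $i,j$ and must output $Z_{i+j}$. To our knowledge, no protocol of cost $n^{1-\Omega(1)}$ is known. The next reduction adapts one of Kosowski, Uznański and Viennot for distance labels [23].

**Proposition 3.7.** If $s^{\max}_{\rm LCL}=\tilde O(d^c)$, then Sum-Index has a public-coin protocol of cost $n^{3c/5+o(1)}$.

## 4 Evaluation on Standard Features

We now evaluate the bounds on the features used by existing models. Some of these are not motif features, but the same hard instances apply.

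A *source-marked MPNN* labels $u$, runs $L$ layers with sum aggregation, and reads out the state of $v$, as NBFNet does. We take its states and messages to have $O(\log N)$ bits and its sums to be exact.

**Proposition 4.1.** A feature that determines whether $\operatorname{dist}(u,v)\le\ell$ has $s^{\max}=\Omega(d^{\lceil\ell/2\rceil})$. If $\ell\ge3$, it also has $s^{\rm tar}=\Omega(N)$. Conversely, when all degrees are at most $d$, signatures of $O(d^{\lceil\ell/2\rceil}\log N)$ bits suffice for:

1. the set $\mathcal N^i(u)\cap\mathcal N^j(v)$, with $\ell=i+j$;
2. any source-marked MPNN, with $\ell=L$;
3. the subgraph induced by $\mathcal N^k(u)\cup\mathcal N^k(v)$, which is SEAL's input, with $\ell=2k+1$.

**Table 1.** Optimal signature sizes, up to powers of $\log N$. Rows for networks give the worst case over the network.

| Feature | Target degrees $\le m$ | All degrees $\le d$ |
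|---|---|---|
| Common neighbors | $m$ | $d$ |
| Edges among common neighbors | $m^2$ | between $d^{3/2}$ and $d^{11/6}$ |
| Walks of length $k\ge3$; Katz truncated at $k$ | $N$ | $d^{\lceil k/2\rceil}$ |
| $\lvert\mathcal N^i(u)\cap\mathcal N^j(v)\rvert$, $i+j\ge3$ | $N$ | $d^{\lceil(i+j)/2\rceil}$ |
| Source-marked MPNN, $L\ge3$ layers | $N$ | $d^{\lceil L/2\rceil}$ |
| SEAL with $k\ge1$ hops | $N$ | $d^{k+1}$ |

On graphs of bounded degree, decoupling SEAL costs a factor $d$ more than decoupling all overlaps of the same radius. A source-marked network can be decoupled exactly at about the square root of its receptive field.

## 5 Conclusion

We determined the optimal signature size of every motif feature in terms of the target degrees, and of every series-parallel feature in terms of the maximum degree. In both cases the exponent can be read from the patterns. The results explain why decoupled models rely on neighborhood overlaps: at the size of an adjacency list, overlaps generate all the motif features available. Beyond series-parallel patterns, the exponent on graphs of bounded degree remains open.

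## References

1. M. Zhang, Y. Chen. Link prediction based on graph neural networks. NeurIPS 2018.
2. M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. NeurIPS 2021.
3. Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman-Ford networks. NeurIPS 2021.
4. B. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. ICLR 2023.
5. T. Zhang, H. Yin, R. Wei, P. Li, A. Shrivastava. Learning scalable structural representations for link prediction with Bloom signatures. arXiv:2312.16784.
6. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
7. R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.
8. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.
9. K. Dong, Z. Guo, N. Chawla. Pure message passing can estimate common neighbor for link prediction. arXiv:2309.00976.
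10. SURF: Expressive structural adaptation for billion-scale link prediction with graph foundation models. arXiv:2612.49730.
11. S. Yun et al. Neo-GNNs: Neighborhood overlap-aware graph neural networks for link prediction. NeurIPS 2021.
12. X. Wang, H. Yang, M. Zhang. Neural common neighbor with completion for link prediction. ICLR 2024.
13. V. Lachi et al. Bridging theory and practice in link representation with graph neural networks. arXiv:2506.24018.
14. R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS 2014.
15. D. Peleg. Informative labeling schemes for graphs. Theoret. Comput. Sci., 2005.
16. C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. J. Algorithms, 2004.
17. L. Esperet, N. Harms, A. Kupavskii. Sketching distances in monotone graph classes. RANDOM 2022.
18. G. Gottlob, S. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. J. ACM, 2012.
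19. M. Abo Khamis, H. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another? PODS 2017.
20. R. Duffin. Topology of series-parallel networks. J. Math. Anal. Appl., 1965.
21. C. Cannistraci, G. Alanis-Lobato, T. Ravasi. From link-prediction in brain connectomes and protein interactomes to the local-community-paradigm in complex networks. Sci. Rep., 2013.
22. P. Pudlák, V. Rödl, J. Sgall. Boolean circuits, tensor ranks, and communication complexity. SIAM J. Comput., 1997.
23. A. Kosowski, P. Uznański, L. Viennot. Hardness of exact distance queries in sparse graphs through hub labeling. PODC 2019.
24. Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. IEEE Trans. Inf. Theory, 1998.
25. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.

## A Deferred Proofs

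### A.1 Tables (Lemma 3.1)

For a part $X$ and a map $\psi:\partial X\to V(G)$, let $t_X(\psi)$ be the number of homomorphisms from the graph formed by $X$ that extend $\psi$. A non-boundary endpoint of $X$ is not a root and belongs to no other part. Hence

$$\hom(F;G,u,v)=|V(G)|^{i}\sum_\psi\prod_X t_X(\psi|_{\partial X}).\tag{2}$$

Here $i$ is the number of isolated non-root vertices. The sum runs over assignments to the roots and all boundaries that send $(a,b)$ to $(u,v)$.

Let $T_X$ be the tree for $X$, and let $\rho_X$ be a root in it (the center, in the case of a star). Each node $z$ stores $|V(G)|$. It also stores $(\psi,t_X(\psi))$ for every $\psi$ that is the restriction of a homomorphism $T_X\to G$ sending $\rho_X$ to $z$. There are at most $d^k$ such maps, and at most $m^k$ if $T_X$ is a star and $\deg z\le m$. Each entry has $O(\log N)$ bits.

The decoder evaluates (2), reading $t_X$ from the target corresponding to $\rho_X$ and treating missing entries as zero. A nonzero term of (2) extends to a homomorphism of $F$, and hence of every $T_X$. All its factors are therefore stored, so the output is exact. ∎

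### A.2 Routings (Lemma 3.2)

Let $F$ be the pattern and $e=xy$ the edge of the routing.

**The instance.** Regard each listed set as a coordinate with values in $[q]$. Fix a Boolean matrix $B$ with rows $\alpha\in[q]^{\mathcal A}$ and columns $\beta\in[q]^{\mathcal B}$.

For each $w\in V(F)$, the graph $G_B$ has one node of *type $w$* for every assignment to the coordinates that contain $w$. In particular, it has nodes $u_\alpha$ of type $a$ and $v_\beta$ of type $b$.

For each edge $ww'\ne e$, join a node of type $w$ to a node of type $w'$ when they agree on their common coordinates. Two agreeing nodes of types $x$ and $y$ together specify a full pair $(\alpha,\beta)$, because every set meets $e$. Join them when $B_{\alpha\beta}=1$.

This graph has $O(q^\nu)$ nodes. A node of type $w$ has at most $q^{\operatorname{load}(w\to w')}$ neighbors of type $w'$.

Consider a type-preserving homomorphism from $F$ that sends $(a,b)$ to $(u_\alpha,v_\beta)$. Each listed set is connected and contains a root, so its coordinate takes the root's value throughout the set. This leaves exactly one candidate map. It preserves all edges other than $e$, and it preserves $e$ exactly when $B_{\alpha\beta}=1$. So the number of type-preserving homomorphisms is $B_{\alpha\beta}$.

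**Removing the types.** For $\{a,b\}\subseteq W\subseteq V(F)$, let $G_B[W]$ be the subgraph induced by the types in $W$. By inclusion–exclusion,

$$\sum_W(-1)^{|V(F)\setminus W|}\hom(F;G_B[W],u_\alpha,v_\beta)$$

counts the homomorphisms that use every type. Composing such a homomorphism with the type map gives a bijective endomorphism of $F$ that fixes the roots. This is an automorphism, since $F$ is finite. The sum therefore equals $\operatorname{aut}(F)\,B_{\alpha\beta}$.

**Isolating the pattern.** Consider all patterns, up to isomorphism, with at most as many vertices as the largest pattern of $f$. The square matrix $(\hom(F',H))$ of root-preserving counts between them is invertible.

To see this, factor each homomorphism through its image, as in [6, 7]. The matrix becomes a product of three matrices: counts of maps that are surjective on vertices and edges, the diagonal matrix $1/\operatorname{aut}$, and counts of injective maps. If patterns are ordered by their total number of vertices and edges, all three are triangular with nonzero diagonal.

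Choose rationals $r_H$ with $\sum_Hr_H\hom(F',H)=\mathbf 1[F'=F]$. Homomorphism counts multiply under the tensor product of graphs. Hence for every $G,u,v$,

$$\sum_H r_H\,f\big(G\times H,(u,a_H),(v,b_H)\big)=c_F\hom(F;G,u,v).$$

Taking a product with $H$ multiplies the number of nodes and every degree by at most a constant.

**Encoding.** It follows that $B_{\alpha\beta}$ is a fixed linear combination of values of $f$ on the $O(1)$ graphs $G_B[W]\times H$. In each graph the first target depends only on $\alpha$, and the second only on $\beta$.

Suppose that $f$ has a scheme of size $s$. For each of these graphs, record the signatures of its $2q^k$ targets under a sufficiently large constant number of independent random strings. The record has $O(q^k s)$ bits. By majority votes and a union bound, it recovers any given entry of $B$ with probability at least $2/3$.

Let $B$ be uniformly random, and let $H_2$ denote binary entropy. Since the entries are independent, Fano's inequality shows that the record carries at least $(1-H_2(1/3))q^{2k}$ bits of information about $B$, given the random strings. Hence $s=\Omega(q^k)$. ∎

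### A.3 Targets of Bounded Degree (Theorem 3.3)

For upper bounds it suffices to treat one pattern at a time and concatenate the signatures. Storing all answers always takes $O(N\log N)$ bits.

**Upper bound for finite $\kappa=\kappa(F)$.** If $ab$ is an edge, then $\kappa=1$, and each node stores the answers for its neighbors. Assume from now on that $ab$ is not an edge.

For a root $\rho$, call an edge set $X$ *$\rho$-cheap* if $\partial X\subseteq\mathcal N_F[\rho]$ and $|\partial X\setminus\{\rho\}|\le\kappa$.

Every edge $e$ lies in a cheap set. Suppose, by symmetry, that $S$ witnesses $\kappa_a(e)\le\kappa$. Let $U$ be the union of the components of $F-S-a$ that contain an endpoint of $e$. Then $U$ contains neither root. The set consisting of $e$ and all edges meeting $U$ has its boundary in $S\cup\{a\}$, so it is $a$-cheap.

Choose a cover of $E(F)$ by cheap sets with minimum total size. We claim that it is a partition. Suppose that two members $X,Y$ intersect. For every vertex $z$,

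$$\mathbf 1[z\in\partial(X\setminus Y)]+\mathbf 1[z\in\partial(Y\setminus X)]\le\mathbf 1[z\in\partial X]+\mathbf 1[z\in\partial Y].\tag{3}$$

To check this, add an auxiliary edge $ab$ that belongs to neither set. A boundary vertex of a set is then a vertex incident with an edge inside it and an edge outside it. A vertex of $\partial(X\setminus Y)$ has an edge in $X\setminus Y$, and another edge that is outside $X$ or inside $Y$. So it lies in $\partial X\cup\partial Y$, and the same holds for a vertex of $\partial(Y\setminus X)$. A vertex counted twice on the left has edges in both $X\setminus Y$ and $Y\setminus X$, so it lies in $\partial X\cap\partial Y$. This proves (3).

Suppose first that $X,Y$ are cheap for the same root $\rho$. By (3), both differences have their boundaries in $\mathcal N_F[\rho]$. Summing (3) over $z\ne\rho$ shows that one of them is cheap.

Suppose instead that $X$ is $a$-cheap and $Y$ is $b$-cheap, and let $z\in\partial(X\setminus Y)\setminus\partial X$. Then $z$ is not a root and all its edges lie in $X$. By (3), $z\in\partial Y$, so $z$ is adjacent to $b$. Thus $zb\in X$ and $b\in\partial X\subseteq\mathcal N_F[a]$, which is impossible. Hence $\partial(X\setminus Y)\subseteq\partial X$, and $X\setminus Y$ is cheap.

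In both cases we can shrink one member of the cover, a contradiction. Lemma 3.1 with stars now gives $O(m^\kappa\log N)$.

**Lower bound for finite $\kappa\ge1$.** Choose a pattern of $f$ and an edge $e$ with $\kappa_a(e),\kappa_b(e)\ge\kappa$. In $F-a$, give capacity one to the vertices of $\mathcal N_F(a)$ and unlimited capacity to all others. By the integral max-flow min-cut theorem, there are $\kappa$ paths from $b$ to endpoints of $e$ such that each vertex of $\mathcal N_F(a)$ lies on at most one of them.

Let $\mathcal B$ list their vertex sets, and construct $\mathcal A$ symmetrically. This is a routing of order $\kappa$ in which every step leaving a root has load at most one. Lemma 3.2 with $q=\lfloor m/C\rfloor$ gives $\Omega(m^\kappa)$.

**Lower bound for $\kappa=\infty$.** For some edge $e$ there are a path $P$ from $a$ to $e$ that avoids $\mathcal N_F[b]$, and a path $Q$ from $b$ to $e$ that avoids $\mathcal N_F[a]$.

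We may assume that they are disjoint. Otherwise, let $z$ be the first vertex of $P$ on $Q$. Since $z\neq a$, it has a predecessor $z'$ on $P$. Truncate $P$ at $z'$, truncate $Q$ at $z$, and replace $e$ by $z'z$.

The two paths form a routing of order one with $\nu=1$, and every step leaving a root has load zero. Lemma 3.2 gives $\Omega(N)$ for targets of constant degree.

**The criterion for $\kappa=\infty$.** The disjoint paths above, joined by $e$, form an $a$–$b$ path that contains no common neighbor of the roots. Conversely, suppose that $a,b$ are non-adjacent and that such a path exists. A shortest one is induced and has at least three edges. Any edge of it that is not incident with a root has $\kappa_a=\kappa_b=\infty$. ∎

### A.4 Series-Parallel Patterns (Theorem 3.4)

If the roots are disconnected, the count is a product of node-wise counts. Otherwise, fix a binary series-parallel decomposition of the skeleton.

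**The structure around an edge.** For an edge $e$ of $F^\circ$, let $F^\circ=F_0\supset F_1\supset\dots\supset F_t=e$ be its ancestors in the decomposition. Let $(p_i,q_i)$ be the ordered terminals of $F_i$, starting from $(a,b)$, and put $P=\{p_i\}_i$ and $Q=\{q_i\}_i$. Each new terminal is a non-terminal vertex of the preceding ancestor, so $P\cap Q=\emptyset$.

Each $F_i$ with $i<t$ is composed of $F_{i+1}$ and a sibling. A series sibling has both terminals in $P$ or both in $Q$. A parallel sibling has terminals $(p_i,q_i)$, and we call it a *rung*. We also call $e$ a rung.

The siblings and $e$ partition the edges of $F^\circ$. Their non-terminal vertices lie outside $P\cup Q$ and belong to only one of them.

Let $V_P$ consist of $P$ and the vertices of the series siblings with terminals in $P$, and define $V_Q$ likewise. These two sets are disjoint and connected. Put

$$\delta(e)=\min\{\operatorname{dist}(P,b),\operatorname{dist}(Q,a)\}.$$

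We claim that $\gamma(F)=\max_e\delta(e)$. By induction on $i$, a simple $a$–$b$ path through $e$ traverses $F_i$ from $p_i$ to $q_i$. Its prefix therefore contains $P$ and its suffix contains $Q$, so its value is at most $\delta(e)$.

Conversely, there is a path through $e$ with prefix in $V_P$ and suffix in $V_Q$. Any path from $b$ first enters $V_P$ at a vertex of $P$, so $\operatorname{dist}(V_P,b)=\operatorname{dist}(P,b)$. The same holds for $V_Q$. This path therefore has value at least $\delta(e)$, which proves the claim.

**Upper bound.** Fix $e$, and suppose by symmetry that $\delta(e)=\operatorname{dist}(P,b)$. Take a shortest path from $b$ to $P$. Let $p\in P$ be its end, and let $q$ be its last vertex in $Q$.

The segment from $q$ to $p$ has no interior vertex in $P\cup Q$, so it lies in a single rung. Hence $(p,q)=(p_j,q_j)$ for some $j$. Thus $e$ has an ancestor whose two terminals lie on a path of at most $\gamma(F)$ edges starting at a root.

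The maximal nodes of the decomposition tree with this property partition $E(F^\circ)$. Assign each attached component to an edge of $F^\circ$ that contains all its attachment vertices, and add the edges meeting that component to the part of that edge. The boundary of each part is contained in its two terminals. Lemma 3.1 gives $O(d^{\gamma(F)}\log N)$.

**Lower bound.** Choose a pattern of $f$ and an edge $e$ with $\delta(e)=\gamma$. Define $\lambda,\mu:V(F)\to\{0,\dots,\gamma\}$ as follows. First put

$$(\lambda(w),\mu(w))=\begin{cases}\big(\gamma,\ \min\{\gamma,\operatorname{dist}(w,a)\}\big),&w\in V_P,\\[2pt] \big(\min\{\gamma,\operatorname{dist}(w,b)\},\ \gamma\big),&w\in V_Q.\end{cases}$$

On a rung with terminals $(p,q)$, put

$$\lambda(w)=\max\{\lambda(q),\gamma-\operatorname{dist}(w,p)\},\qquad \mu(w)=\min\{\gamma,\mu(p)+\operatorname{dist}(w,p)\}.$$

These definitions agree at $p$. They also agree at $q$. Indeed, $\operatorname{dist}(p,b)\ge\gamma$ and $\operatorname{dist}(q,a)\ge\gamma$, so the triangle inequality gives $\gamma-\lambda(q)\le\operatorname{dist}(p,q)$ and $\gamma-\mu(p)\le\operatorname{dist}(p,q)$.

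Each attached component copies the values of one of its attachment vertices, or takes the values $(0,0)$ if it has none.

On every step $w\to w'$ we have

$$(\lambda(w')-\lambda(w))^++(\mu(w')-\mu(w))^+\le1.\tag{4}$$

In a series sibling, one function is constant and the other changes by at most one. In a rung, each changes by at most one, and they cannot both increase. A step meeting an attached component either changes nothing or copies a step of the skeleton.

For $j=1,\dots,\gamma$, let $A_j$ be the component of $a$ in the subgraph induced by $\{\lambda\ge j\}$. Let $B_j$ be the component of $b$ in the subgraph induced by $\{\mu\ge j\}$. Then $A_j\supseteq V_P$ and $B_j\supseteq V_Q$, so both meet $e$. Also $b\notin A_j$ and $a\notin B_j$, since $\lambda(b)=\mu(a)=0$. These sets form a routing of order $\gamma$.

A step $w\to w'$ that enters $A_j$ has $\lambda(w)<j\le\lambda(w')$, and similarly for $B_j$. By (4), all loads are at most one. Lemma 3.2 gives $\Omega(d^\gamma)$. ∎

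### A.5 The Gap (Theorem 3.5)

**Overlap patterns.** If $ab$ is an edge, the count has the form (1) with $g(u,w)=\hom(F;G,u,w)$ and $g'(v,w)=\mathbf 1[w=v]$.

Otherwise the count factors over the components of $F-\{a,b\}$. A non-linking component contributes a node-wise count. In a linking component, fix the image $w$ of the separating common neighbor. The remaining vertices split into a part that does not interact with $b$ and a part that does not interact with $a$, with no edges between them. The contribution therefore has the form (1).

**Other patterns.** Suppose that $ab$ is not an edge and that a linking component $K$ violates the condition. By Menger's theorem there are two cases. In both, a component adjacent only to $a$ is added to every set of $\mathcal A$, and a component adjacent only to $b$ is added to every set of $\mathcal B$. This creates no load.

*Case 1: there are two internally disjoint $a$–$b$ paths through $K$.* Extend their interiors to a partition of $K$ into connected sets $X,Y$. Since $K$ is connected, some edge $e$ joins $X$ to $Y$. Let $O$ be the union of the other linking components. Take

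$$\mathcal A=\big(\{a\}\cup X\cup Y\cup O,\quad \{a\}\cup X\cup O,\quad \{a\}\cup Y\big),$$

and define $\mathcal B$ by replacing $a$ with $b$.

All six sets are connected and meet $e$. Steps from a root into $K\cup O$ have load two, and the reverse steps have load one. Steps between $X$ and $Y$ have load two. All other steps have load zero. Lemma 3.2 with $k=3$, $\omega=2$ and $q=\Theta(\sqrt d)$ gives $\Omega(d^{3/2})$.

*Case 2: some $z\in K$ lies on every $a$–$b$ path through $K$.* Then $z$ is not adjacent to both roots, say not to $a$. Let $X$ be the union of the components of $K-z$ that have a neighbor of $a$, and let $Y=K\setminus X$.

The set $X$ is nonempty and has no neighbor of $b$. The set $Y$ is connected, contains $z$, has a neighbor of $b$, and has no neighbor of $a$. Let $e$ join $X$ to $z$. With $O$ as before, take

$$\mathcal A=\big(\{a\}\cup X,\quad \{a\}\cup K\cup O\big),\qquad \mathcal B=\big(\{b\}\cup Y,\quad \{b\}\cup K\cup O\big).$$

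This is a routing of order two with all loads at most one. Lemma 3.2 gives $\Omega(d^2)$. ∎

### A.6 The Common-Neighbor Subgraph (Theorem 3.6 and Proposition 3.7)

The lower bound for LCL is Case 1 above. For the upper bound we use the Zhang–Yeung inequality [24]: any four finite random variables satisfy

$$2I(X;Y)\le I(U;V)+I(U;X,Y)+3I(X;Y\mid U)+I(X;Y\mid V).\tag{5}$$

**The decoder.** Every node stores its identifier, its neighbors, some edges of $G$, and the answers for some partners. An *occurrence* is a tuple $(u,v,x,y)$ in which $u\ne v$ and $x,y$ are adjacent common neighbors of $u,v$. It is *covered* if $u$ or $v$ stores the answer for $\{u,v\}$ or the edge $xy$.

Suppose that all occurrences are covered. If the answer to a query is stored, the decoder returns it. Otherwise every edge among the common neighbors is stored by one of the targets. The decoder intersects the two neighbor lists, reconstructs the induced subgraph, and evaluates $f$.

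**An entropy bound.** We cover the occurrences in rounds. In each round, let $(U,V,X,Y)$ be uniform on those still uncovered. Its law is invariant under exchanging $U,V$ and under exchanging $X,Y$. Put

$$h_1=H(X\mid U),\quad h_2=H(U\mid X),\quad h_3=H(X\mid Y),$$

$$T=H(V\mid U),\quad S=H(X,Y\mid U).$$

Each $h_i$ is at most $\log d$, by the degree bound. The symmetries and the chain rule give

$$\begin{aligned}I(X;Y)&=H(X)-h_3,\\ I(U;V)&=H(X)+h_2-h_1-T,\\ I(U;X,Y)&=H(X)+h_3-S,\\ I(X;Y\mid U)=I(X;Y\mid V)&=2h_1-S.\end{aligned}$$

Substituting in (5) yields

$$T+5S\le 7h_1+h_2+3h_3\le11\log d.$$

Let $\theta=\frac{11}{6}\log d$. Then $H(W\mid U)\le\theta$ for $W=V$ or for $W=(X,Y)$.

**The encoder.** Write $p(w\mid u)$ for the conditional law of this $W$. By Markov's inequality, $p(W\mid U)>2^{-\theta-1}$ with probability at least $1/(\theta+1)$.

Each node $u$ has fewer than $2^{\theta+1}=2d^{11/6}$ values $w$ with $p(w\mid u)>2^{-\theta-1}$. Let it store the corresponding answers if $W=V$, and the corresponding edges otherwise. This covers at least a $1/(\theta+1)$ fraction of the remaining occurrences.

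There are at most $N^4$ occurrences, so $O(\log d\log N)$ rounds cover them all. Each round adds $O(d^{11/6}\log N)$ bits per node. This proves Theorem 3.6. ∎

**Proof of Proposition 3.7.** Let $q=\lceil n^{1/5}\rceil$. Write $i=\sum_{t=0}^4\alpha_tq^t$ and $j=\sum_{t=0}^4\beta_tq^t$ in base $q$.

By Behrend's theorem [25], there is a set $D\subseteq[q]$ of size $q^{1-o(1)}$ with no nontrivial three-term progression. A random choice of $O((q/|D|)\log q)$ integers in $[-q,2q]$ gives a set $\mathcal T$ with the following property: every integer $\Delta$ with $|\Delta|<q$ satisfies $\Delta+\tau\in D$ for some $\tau\in\mathcal T$.

For each $(\tau_3,\tau_4)\in\mathcal T^2$, build a graph with nodes

$$u_\alpha,\qquad v_\beta,\qquad x(\alpha_0,\beta_0,\alpha_1,\beta_1,z_3),\qquad y(\alpha_0,\beta_0,\alpha_2,\beta_2,z_4),$$

where $0\le z_3,z_4<2q$. Adjacent nodes must agree on their shared digits. Subject to this, the edges are as follows.

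- The node $u_\alpha$ is joined to a node carrying $z_t$ when $z_t-2\alpha_t+\tau_t\in D$.
- The node $v_\beta$ is joined to a node carrying $z_t$ when $2\beta_t+\tau_t-z_t\in D$.
- An $x$-node is joined to a $y$-node when $Z$ has a one at position $\sum_{t\le2}(\alpha_t+\beta_t)q^t+z_3q^3+z_4q^4$ modulo $n$.

This graph has $O(q^5)$ nodes and maximum degree $O(q^3)$, and both players can construct it. They send the signatures of $u_\alpha$ and $v_\beta$ in all $q^{o(1)}$ graphs.

The referee selects shifts with $\beta_t-\alpha_t+\tau_t\in D$ for $t=3,4$. At a common neighbor, the two elements of $D$ in the adjacency rules have average $\beta_t-\alpha_t+\tau_t$. Since $D$ is progression-free, they are equal, which forces $z_t=\alpha_t+\beta_t$.

The targets therefore have exactly one common $x$-neighbor and one common $y$-neighbor, and $\mathrm{LCL}(u_\alpha,v_\beta)=Z_{i+j}$. The cost is $q^{3c+o(1)}=n^{3c/5+o(1)}$. ∎

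### A.7 Standard Features (Proposition 4.1)

**Lower bounds.** Use the graphs $G_B$ of Appendix A.2 for the path with $\ell$ edges, with the routing of Appendix A.4 or, for $\ell\ge3$, that of Appendix A.3. These graphs are layered by type. A walk of at most $\ell$ edges between the targets must advance one layer at each step, so it is a type-preserving homomorphism. Hence $\operatorname{dist}(u_\alpha,v_\beta)\le\ell$ exactly when $B_{\alpha\beta}=1$, and the encoding argument applies.

**Upper bounds.** Let $r=\lceil\ell/2\rceil$. Each node stores the $O(d^r)$ edges that have an endpoint within distance $r-1$ of it. Every edge on a $u$–$v$ walk of length at most $\ell$ is then stored by a target, which proves (1). For (3) we have $r=k+1$, and every edge of the enclosing subgraph is stored.

For (2), run the network once with no marked node. For every endpoint of a stored edge, also store its states and aggregated messages from this run. The decoder runs the marked network on the stored subgraph. At each node it starts from the stored aggregate and adds, over the stored edges, the difference between the new and old messages.

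We show by induction on $t$ that the state of a stored node $w$ after layer $t$ is correct whenever $\operatorname{dist}(w,v)\le L-t$. This holds for $t=0$. For $t\geq1$, the previous states of $w$ and its stored neighbors are correct by induction. It remains to check that every edge at $w$ whose message changes is stored.

Such an edge has an endpoint within distance $t-1$ of $u$, and its endpoint $w$ is within distance $L-t$ of $v$. Since $\min\{t-1,L-t\}\le r-1$, the edge is stored. Taking $t=L$ gives the output at $v$. ∎

## B Limitations

**Exact recovery.** The classification concerns exact values. On graphs with node types, the instances of Appendix A.2 have counts zero or one, so the lower bounds for type-preserving counts also hold for any multiplicative approximation. Estimates with large additive error, such as those given by short Bloom signatures, can be cheaper and are not classified here.

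**General patterns at bounded maximum degree.** Outside the series-parallel class we prove the gap of Theorem 3.5, but not an exact exponent. For LCL the interval $[3/2,11/6]$ remains open.

**Worst-case size.** The lower bounds are for worst-case graphs and for decoders that have no further access to the graph. We optimize signature size. The constructions run in polynomial time for a fixed motif feature, but we have not optimized that time or tested them experimentally.
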